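# The Matrix–Vector Complexity of Linear Systems with Unknown Pavings and Sparse Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block Kaczmarz and block coordinate descent methods converge at rates set by a paving of the rows or columns, which must be supplied in advance. We show that when cost is measured in products with $A$ and $A^T$, it is enough that good pavings exist. More generally, suppose that a left and a right preconditioner together reduce the condition number of a full column rank matrix to $\kappa$, and that their rows are unknown multiples of vectors from known lists of length $M$. Then consistent systems can be solved with $\tilde O(\kappa\log^5M)$ products. If a right preconditioner suffices, inconsistent least squares problems can be solved with $\tilde O(\kappa\log M+\log^3M)$ products. For unknown preconditioners with $k$ nonzeros per row, which include all pavings with blocks of size $k$, the bounds become $\tilde O(\kappa k^5)$ and $\tilde O(\kappa k+k^3)$, with polylogarithmic dependence on the dynamic range. We also show that $\Omega(\kappa k)$ products can be necessary once $k$ exceeds a multiple of the logarithm of the dimension. The methods are randomized and use exact arithmetic. The bounds count products only. The remaining work involves convex programs whose size grows with $M$, which for pavings is exponential in $k$.

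## 1. Introduction

Let $A\in\mathbb R^{n\times d}$ have full column rank, with $d\ge2$, and let $x_\star=A^\dagger b$. The randomized Kaczmarz method [SV09] approaches $x_\star$ for a consistent system by projecting onto one equation at a time. Its extended form [ZF13] adds column projections and also handles inconsistent systems. Its block form [NT14] projects onto the blocks of a *paving*, that is, a partition of the rows into well-conditioned groups.

Needell, Zhao and Zouzias [NZZ15] combined these ideas in two methods. One uses a row paving and a column paving, and the other uses a column paving alone. Much of their analysis concerns the choices made before the iteration starts: which partitions to use, whether to standardize the rows or the columns, and what to do when the row norms vary widely. We ask how many products with the matrix it costs to compete with the best of all these choices.

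### 1.1 Pavings as preconditioners

A row paving defines the block diagonal matrix $L$ with blocks $(A_\upsilon A_\upsilon^T)^{-1/2}$, and $(LA)^TLA$ is the sum of the block Kaczmarz projectors. A column paving similarly defines $R$ with blocks $(A_\tau^TA_\tau)^{1/2}$. Standardization is the case of blocks of size one. We measure any pair $(L,R)$, square or not, by an inequality
$$\|Rx\|\le\|LAx\|\le\kappa\|Rx\|\qquad\text{for all }x. \tag{1}$$
If $L$ and $R$ are known, conjugate gradients solves a consistent system with $O(\kappa\log(1/\varepsilon))$ products. This is optimal even for $L=R=I$ [DEM26].

Sparse pairs can be far better than diagonal ones. Let $A=QR$, where $Q$ is orthogonal and $(Rx)_i=x_i-x_{i-1}$ with $x_0=0$. Then (1) holds with $L=I$ and $\kappa=1$. Comparing the constant vector with the alternating vector shows that no column scaling achieves $\kappa<\sqrt d$.

### 1.2 Dictionaries

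Following [JLM+23], we describe a family of preconditioners by dictionaries. A *column dictionary* is a spanning list of nonzero vectors $\phi_1,\dots,\phi_M\in\mathbb R^d$. A *row dictionary* is a list $\psi_1,\dots,\psi_M\in\mathbb R^n$. For nonnegative weights $\nu$, write
$$\Phi(\nu)=\sum_j\nu_j\phi_j\phi_j^T,\qquad \Psi(\nu)=\sum_i\nu_i\psi_i\psi_i^T.$$

**Definition 1.** The matrix $A$ is *$\kappa$-conditioned by the dictionaries* if there are weights $\alpha,\beta\ge0$ such that $X=\Psi(\alpha)$ and $Y=\Phi(\beta)$ satisfy
$$0\prec Y\preceq A^TXA\preceq\kappa^2Y. \tag{2}$$

Our methods receive the dictionaries and $\kappa$, but not $\alpha$ or $\beta$.

### 1.3 Contribution

Theorem 1 solves consistent systems under (2) with a number of products that is nearly linear in $\kappa$ and polylogarithmic in $M$. The dictionaries may therefore be exponentially large. The theorem covers all pavings with a given block size at once, overlapping blocks, and sparse preconditioners of unknown pattern. It also covers any finite list of dense candidates, by placing their rows in the dictionaries.

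Theorem 6 treats inconsistent least squares using a column dictionary alone. Theorem 8 shows that its leading term is optimal up to logarithmic factors.

The proofs have three parts. Artificial problems with known solutions certify a polytope containing the unknown error. An accelerated iteration reweights both dictionaries inside this polytope. A sampling lemma finds the column weights needed to keep the iteration stable, however much the dictionary vectors overlap.

### 1.4 Organization

Section 2 presents the method with two dictionaries, and Section 3 applies it to pavings. Section 4 treats least squares, and Section 5 proves the lower bound. Sections 6 and 7 summarize the cases and discuss earlier work. The appendix proves the intermediate results.

## 2. The Double Dictionary Method

Fix $\varepsilon,\delta\in(0,1/2]$ and set
$$H=\log\big(M\kappa\,\delta^{-1}\log(4/\varepsilon)\big).$$
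In bounds involving $H$, the symbol $\tilde O$ hides only powers of $\log(dH)$.

**Theorem 1.** *Suppose that (2) holds, that $b=Ax_\star$, and that a bound $\rho\ge\|x_\star\|$ is given. A randomized method uses $\tilde O(\kappa H^5\log(1/\varepsilon))$ products with $A$ and $A^T$ and returns $x$ such that, with probability at least $1-\delta$,*
$$\|x-x_\star\|_Y\le\varepsilon\rho\,\|Y\|^{1/2}. \tag{3}$$

Here $\|U\|_Y^2=\operatorname{tr}(U^TYU)$ for vectors and matrices. We write $|\cdot|$ for the Euclidean norm of a row vector.

Below, *with high probability* means with failure probability at most $e^{-C_0H}$, where $C_0$ can be made any constant by increasing the constants in the sample sizes. Only $e^{O(H)}$ such events occur. Every loop is cut off at the length proved for it, so the product counts are deterministic.

We use three standard facts. Let $N_0=O(H)$ be sufficiently large, and let $G$ denote a fresh $d\times N_0$ matrix with independent $\mathcal N(0,1/N_0)$ entries.

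* **(F1)** For a fixed row vector $z$, we have $|z|^2/2\le|zG|^2\le2|z|^2$ with high probability. More generally, $O(H/\eta^2)$ samples estimate the variance of a centered Gaussian to relative error $\eta\le1$ with high probability.
* **(F2)** [DG03] Let $z$ be a rotation invariant random vector of dimension between $N_0$ and $N$, and let $\bar z$ consist of its last $N_0$ coordinates. Then $|z|^2\le25(N/N_0)|\bar z|^2$ with probability at least $1-e^{-N_0}$.
* **(F3)** [KW60] Every spanning list $(\phi_j)$ admits a probability vector $\pi$ with $\phi_j\phi_j^T\preceq d\,\Phi(\pi)$ for all $j$.

### 2.1 Locating the error

We first reduce the theorem to a problem in which bounds on the error are known.

**Definition 2.** A *$\theta$-contraction* is a randomized procedure that receives radii $s_j>0$ and the product $AE$, where $E$ is an unknown matrix with $d$ rows. It returns a matrix $Z$ with two properties.

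1. With the random choices fixed, replacing $E$ by $EO$ for an orthogonal $O$ replaces $Z$ by $ZO$.
2. If $|\phi_j^TE|\le s_j$ for all $j$, then $\|E-Z\|_Y^2\le\theta\sum_j\beta_js_j^2$ with high probability.

Choose $J=O(\log(dH))$ so that $N=(J+1)N_0+1$ satisfies $2^J\ge612dN$. Put $\theta=N_0/(50N)$, so that $1/\theta=O(J)$.

> **Algorithm 1 (one epoch).** The input is an estimate $x$ and a matrix $\Sigma\succ0$. Write $e=x_\star-x$.
>
> 1. Draw independent $g_1,\dots,g_N\sim\mathcal N(0,\Sigma)$ and let $E=(e+g_1,g_2,\dots,g_N)$.
> 2. For $\ell=0,\dots,J$, remove the last $N_0$ columns $\bar E$ from $E$ and set
> $$s_j^2=25(N/N_0)\,|\phi_j^T\bar E|^2+\phi_j^T\Sigma\phi_j/(12d).$$
> If $\ell<J$, apply a $\theta$-contraction with these radii and replace $E$ by $E-Z$.
> 3. Let $x'$ be $x-g_1$ plus the first columns of all the matrices $Z$. Take $\pi$ from (F3) for the vectors $\phi_j/s_j$. Return $x'$ and $\Sigma'=\big(\sum_j\pi_j\phi_j\phi_j^T/s_j^2\big)^{-1}$.

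The algorithm can be carried out because every column of $E$ except the first is known, and $Ae=b-Ax$.

**Lemma 2.** *If $e^T\Sigma^{-1}e\le1$, then with high probability the new error $e'=x_\star-x'$ satisfies $e'^T\Sigma'^{-1}e'\le1$, and $\operatorname{tr}(Y\Sigma')\le\frac14\operatorname{tr}(Y\Sigma)$.*

*Proof.* The single column of $E$ remaining at the end is $e'$. Both conclusions are therefore events determined by the initial $E$ and the random choices of the contractions.

First suppose that the initial $E$ is $(g_1,\dots,g_N)$. Conditionally on the columns already removed and on the random choices of the contractions, the law of $E$ is invariant under right multiplication by orthogonal matrices. This holds initially. It survives the removal of columns, by restricting to rotations that fix those columns. It survives a contraction by property 1.

By (F2), with high probability $|\phi_j^TE|\le s_j$ for all $j$ at every stage. In particular $|\phi_j^Te'|\le s_j$ at the end, which gives $e'^T\Sigma'^{-1}e'\le1$.

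Let $v=\operatorname{tr}(Y\Sigma)$, and let $v_\ell=\sum_j\beta_js_j^2$ at stage $\ell$. By (F1), $v_0\le51Nv$. Property 2 gives
$$v_{\ell+1}\le25(N/N_0)\theta v_\ell+\frac v{12d}=\frac{v_\ell}2+\frac v{12d}.$$
Hence $v_J\le v/(4d)$, and (F3) yields $\operatorname{tr}(Y\Sigma')\le dv_J\le v/4$.

Finally, shifting $g_1$ by $e$ changes the law of $E$ by a likelihood ratio with second moment $\exp(e^T\Sigma^{-1}e)<3$. By Cauchy–Schwarz, a failure probability $p$ becomes at most $\sqrt{3p}$. $\square$

Start from $x=0$ and $\Sigma=\rho^2I$. Since $\|e\|_Y^2\le\operatorname{tr}(Y\Sigma)$, we reach (3) after $O(\log(d/\varepsilon))$ epochs. It remains to construct a contraction.

### 2.2 Reweighting the dictionaries

Replace $\phi_j$ by $\phi_j/s_j$ and $\beta_j$ by $\beta_js_j^2$, so that all radii equal one. Let
$$K=\{U:\ |\phi_j^TU|\le1\text{ for all }j\},$$
where the number of columns is determined by context. Put $a_i=A^T\psi_i$. One product with $A$ gives all the numbers $a_i^Tu$, and one product with $A^T$ gives any linear combination of the $a_i$.

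For $C\succeq0$ and $\Omega\succ0$, define
$$S=\Omega^{-1/2}C\Omega^{-1/2},\qquad \lambda=\|S\|,\qquad P=\operatorname{tr}S^{2q+1},\qquad q=\lceil\log_4(1000d)\rceil.$$
The potential $P$ increases with $C$, decreases with $\Omega$, and lies between $\lambda^{2q+1}$ and $d\lambda^{2q+1}$. The next lemma, proved in the appendix, gives two ways to reduce it.

**Lemma 3.** *Let $\Omega\succ0$ be known, and let $C=\sum_i\mu_ia_ia_i^T\ne0$ with $\mu_i\ge0$. Using $\tilde O(H^3)$ products with $C$, one can compute $U\in2K$, weights $\nu\ge0$ and a number $m>0$ such that, with high probability:*

1. *$\|U\|_\Omega^2\le m$, $\ \|\nu\|_1\le14m$, and $\lambda m/20\le\|U\|_C^2\le\lambda m$.*
2. *Replacing $\Omega$ by $\Omega+\Phi(\nu)$ multiplies $P$ by at most $1-1/4000$.*
3. *For every set $I$ with $\sum_{i\in I}\mu_i|a_i^TU|^2\ge\frac12\|U\|_C^2$, halving $\mu_i$ on $I$ multiplies $P$ by at most $1-1/4000$.*

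The contraction maintains $Z\in K$, column weights $\omega_j$, row scales $\tau_i$, and accumulated residuals $y_i$, which are row vectors. With $\chi(v)=\exp\sqrt{1+|v|^2}$, these determine
$$r_i=a_i^T(Z-E),\qquad h_i=(\tau_i^0/\tau_i)^2\,\chi(y_i/\tau_i),\qquad \mu_i=h_i/\tau_i^2,$$
$$C=\sum_i\mu_ia_ia_i^T,\qquad \Omega=\Phi(\omega).$$
Set $\Lambda=10^5$.

> **Algorithm 2 (double contraction).** Initialize $Z=0$, $y_i=0$ and $\omega_j=1$. Let $\Omega_0=\Phi(\mathbf 1)$, $U_0=\Omega_0^{-1/2}G$ and $\tau_i=\tau_i^0=|a_i^TU_0|$. Discard indices with $\tau_i^0=0$, for which almost surely $a_i=0$. Repeat the following $T$ times.
>
> *Filter.* Apply Lemma 3, and put $f_i=\mu_i|a_i^TU|^2$ and $F=\sum_if_i$. If $F\le m/240$, go to the step below. Otherwise let $t_*$ be the least $t>0$ for which the indices with $\Lambda tf_i\ge h_i$ carry at least half of $F$. With $t=\min(1,t_*)$, update
> $$\tau_i^2\leftarrow\tau_i^2+\Lambda t|a_i^TU|^2,\qquad \omega_j\leftarrow\omega_j(1+t|\phi_j^TU|^2).$$
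> If $t=1$, also add $\nu$ to $\omega$. Then repeat the filter.
>
> *Step.* Put $w_i=\nabla_{y_i}h_i+6\mu_ir_i$ and
> $$Z'=\arg\min_{V\in K}\Big\{\sum_i\langle w_i,a_i^TV\rangle+\tfrac12\|V-Z\|_\Omega^2\Big\}.$$
> With $D=Z'-Z$ and $r_i'=a_i^T(Z'-E)$, update
> $$Z\leftarrow Z',\quad y_i\leftarrow y_i+r_i',\quad \tau_i\leftarrow\max(\tau_i,|r_i'|),\quad \omega_j\leftarrow\omega_j\big(1+\tfrac1{12}|\phi_j^TD|^2\big).$$
>
> Return the average $\bar Z$ of the $T$ matrices $Z'$.

Rotating the columns of $E$ rotates $Z$, $y_i$ and $r_i$ and leaves all weights unchanged. So property 1 of Definition 2 holds.

**Lemma 4.** *Assume (2), let $E\in K$ have at most $N$ columns, and let $T\ge H$. Algorithm 2 uses $\tilde O(TH^3)$ products, and with high probability*
$$\|\bar Z-E\|_Y^2\le O(\kappa^2H^4/T^2)\,\|\beta\|_1.$$

*Proof.* We show that the energy
$$\mathcal E=\sum_ih_i+\sum_j\omega_j\big(1+\tfrac12|\phi_j^T(Z-E)|^2\big)$$
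never increases. Initially $\mathcal E\le5M$. Since $Z-E\in2K$, raising $\omega$ costs at most three times the increase in $\|\omega\|_1$.

*The filter.* An update multiplies $\tau_i^2$ by $1+z_i$, where $z_i=\Lambda tf_i/h_i$. It therefore lowers $h_i$ by at least $h_iz_i/(1+z_i)$. Because $t\le t_*$, the indices with $z_i\le1$ carry at least half of $F$. So $\sum_i h_i$ falls by at least
$$\Lambda tF/4\ge\Lambda tm/960>45tm.$$
By Lemma 3(1), $\|\omega\|_1$ rises by at most $15tm$. Thus $\mathcal E$ does not increase.

Each update also reduces $P$ by a constant factor. This follows from Lemma 3(2) if $t=1$, and from Lemma 3(3) with $I=\{i:z_i\ge1\}$ otherwise. An update occurs only when $\lambda>1/240$, and on exit $\lambda\le1/12$.

*The step.* We claim that the new value $h_i'$ satisfies
$$h_i'\le3h_i,\qquad h_i'\le h_i+\langle\nabla h_i,r_i'\rangle+3\mu_i|r_i'|^2. \tag{4}$$
We have $|\nabla\chi|\le\chi$ and $\nabla^2\chi\preceq2\chi I$, and $\chi(v+u)\le3\chi(v)$ for $|u|\le1$. Put $z=|r_i'|/\tau_i$. If $z\le1$, Taylor's theorem gives (4). If $z>1$, the new argument of $\chi$ has norm at most $|y_i|/\tau_i+1$, so $h_i'\le3h_i\le(1-z+3z^2)h_i$. This again gives (4).

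Now use $2\langle r_i,r_i'\rangle\ge|r_i'|^2-|a_i^TD|^2$ in (4) to obtain
$$\sum_i(h_i'-h_i)\le\sum_i\langle w_i,r_i'\rangle+3\|D\|_C^2.$$
Since $E\in K$, the optimality condition for $Z'$ gives
$$\sum_i\langle w_i,r_i'\rangle\le\tfrac12\big(\|Z-E\|_\Omega^2-\|Z'-E\|_\Omega^2-\|D\|_\Omega^2\big).$$
The filter ensures $3\|D\|_C^2\le\frac14\|D\|_\Omega^2$, and the update of $\omega$ costs at most another $\frac14\|D\|_\Omega^2$. So $\mathcal E$ does not increase.

*The cost.* By (F1), $(\tau_i^0)^2\ge\frac12a_i^T\Omega_0^{-1}a_i$. Initially, then, $\lambda\le\operatorname{tr}S\le6M$, and the first filter takes $O(qH)$ rounds. By (4), each later filter starts with $\lambda\le1/4$ and takes $O(q)$ rounds. A step uses $O(N)$ products. The total is $\tilde O(TH^3)$.

*The residual.* Let $\Gamma$ be the sum of $VV^T$ as $V$ ranges over $U_0$, $E$, the matrices $\sqrt t\,U$ of all filter updates, and all steps $D$. Each of these satisfies $|\phi_j^TV|^2\le4$. Each except the first two raises $\log\omega_j$ by at least a constant times $|\phi_j^TV|^2$. Since $1\le\omega_j\le5M$,
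$$\phi_j^T\Gamma\phi_j=O(H)\qquad\text{for every }j. \tag{5}$$

Fix $i$. Let $\sigma_i^2=a_i^T\Gamma a_i$, let $\bar r_i$ be the largest value of $|r_i|$, and let $\bar\tau_i$ be the final scale. The updates give
$$\bar\tau_i\le\sqrt\Lambda\,\sigma_i+\bar r_i. \tag{6}$$
By (5), $\Gamma\preceq O(HM)\Omega_0^{-1}$. Also $\|Z-E\|_{\Omega_0}^2\le4M$. Hence $(\bar\tau_i/\tau_i^0)^2=O(HM)$. The bound $h_i\le5M$ now shows that $|y_i|\le C_1H\bar\tau_i$ at all times, for an absolute constant $C_1$.

Let $\ell=\lceil4C_1H\rceil$. The initial value of $r_i$ and its increments have total squared norm at most $\sigma_i^2$. Before step $\ell$, therefore, $|r_i|\le\sqrt\ell\,\sigma_i$. From then on, $r_i$ is within $\sqrt\ell\,\sigma_i$ of the average of its last $\ell$ values. That average is a difference of two values of $y_i$ divided by $\ell$, so its norm is at most $\bar\tau_i/2$. Thus $\bar r_i\le\bar\tau_i/2+\sqrt\ell\,\sigma_i$, and (6) gives $\bar\tau_i=O(\sqrt H)\sigma_i$.

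At the end we have $T|a_i^T(\bar Z-E)|=|y_i|=O(H^{3/2})\sigma_i$ for every $i$. Only now do we use (2):
$$\|\bar Z-E\|_Y^2\le\sum_i\alpha_i|a_i^T(\bar Z-E)|^2\le\frac{O(H^3)}{T^2}\operatorname{tr}(A^TXA\,\Gamma)\le\frac{O(\kappa^2H^3)}{T^2}\operatorname{tr}(Y\Gamma).$$
By (5), $\operatorname{tr}(Y\Gamma)=O(H)\|\beta\|_1$. $\square$

*Proof of Theorem 1.* With $T$ a sufficiently large multiple of $\kappa H^2/\sqrt\theta$, Algorithm 2 is a $\theta$-contraction of cost $\tilde O(\kappa H^5)$. It is called $J$ times in each of $O(\log(d/\varepsilon))$ epochs. $\square$

### 2.3 Implementation

Apart from the products, the method performs linear algebra on known matrices, one-dimensional searches, and convex optimization. The convex programs are the design in (F3), projections onto multiples of $K$, and the minimizations in Lemma 9. Their size is polynomial in $M$, $d$ and $H$, and none requires further access to $A$. We assume that they are solved exactly, and we make no claim of a fast running time.

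## 3. Competing with All Pavings

Call $(L,R)$ a *$(k,\kappa,\Delta)$ pair* for $A$ if (1) holds, each row of $L$ and $R$ has at most $k$ nonzeros, $R$ has full column rank, and
$$\|L\|\,\|A\|\le\Delta\,\sigma_{\min}(R).$$
The number of rows and the sparsity patterns are arbitrary. The parameter $\Delta$ measures dynamic range. For square invertible $L$ and $R$, one may take $\Delta=\kappa\operatorname{cond}(L)\operatorname{cond}(R)$. Up to a scalar factor, any row paving and column paving with blocks of size at most $k$ give such a pair. So do arbitrary invertible transformations within their blocks.

**Corollary 5.** *Suppose that $A$ has a $(k,\kappa,\Delta)$ pair and that $b=Ax_\star$. Given only $k,\kappa,\Delta$ and $\rho\ge\|x_\star\|$, one can find $x$ with $\|x-x_\star\|\le\varepsilon\rho$, with probability at least $1-\delta$, using*
$$\kappa k^5\operatorname{polylog}\big(n\kappa\Delta/(\varepsilon\delta)\big)$$
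*products.*

*Proof.* Let $\gamma=1/(4\Delta\sqrt n)$. Take the dictionaries to be $\gamma$-nets of the $k$-sparse unit vectors in $\mathbb R^n$ and $\mathbb R^d$, so that $M\le(3n/\gamma)^k$.

Round the direction of each row of $L$ and $R$ to its net, obtaining $\tilde L$ and $\tilde R$. Then $\|L-\tilde L\|\le\gamma\|L\|_F\le\gamma\sqrt n\|L\|$, and likewise for $R$. Since $\|R\|\le\|L\|\|A\|$, both $\|(L-\tilde L)Ax\|$ and $\|(R-\tilde R)x\|$ are at most $\|Rx\|/4$. Therefore
$$\tfrac35\|\tilde Rx\|\le\|\tilde LAx\|\le\tfrac53\kappa\|\tilde Rx\|.$$
So (2) holds with $3\kappa$ in place of $\kappa$, and $\operatorname{cond}(\tilde R)\le2\Delta$. Apply Theorem 1 with accuracy $\varepsilon/(2\Delta)$. $\square$

## 4. A Column Dictionary Method for Least Squares

A left preconditioner changes the solution of an inconsistent problem. As in the second method of [NZZ15], we therefore work with the columns alone.

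**Theorem 6.** *Suppose that $0\prec Y\preceq A^TA\preceq\kappa^2Y$ for some unknown $Y=\Phi(\beta)$. Let $b$ be arbitrary, and let $\rho\ge\|A^\dagger b\|$ be given. A randomized method achieves (3) with probability at least $1-\delta$ using*
$$\tilde O\big((\kappa H+H^3)\log(1/\varepsilon)\big)$$
*products.*

*Proof.* Let $C=A^TA$. Since $Ce=A^T(b-Ax)$, Algorithm 1 and Lemma 2 apply unchanged to contractions that receive $CE$ in place of $AE$. We construct one. Normalize the radii as before, and put $w=\kappa^2\|\beta\|_1$.

We first find $\omega$ with $C\preceq\Phi(\omega)$ and $\|\omega\|_1=O(w\log^2d)$. By (F3), $C\preceq dw\,\Phi(\pi)$. Apply Lemma 3 with $\Omega=\Phi(\pi)$, and start from $\omega=\|U\|_C^2\,\pi/(md)$. Then $\|\omega\|_1\le w$, and $\lambda\le20d$ for $\Omega=\Phi(\omega)$.

Now apply Lemma 3 repeatedly with $\Omega=\Phi(\omega)$. If $\|U\|_C^2\le m/20$, stop, since then $\lambda\le1$. Otherwise add $\nu$ to $\omega$. In that case $\lambda>1/20$, and $U\in2K$ gives
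$$m<20\|U\|_C^2\le20\kappa^2\|U\|_Y^2\le80w.$$
Each round thus adds $O(w)$ to $\|\omega\|_1$ and reduces $P$ by a constant factor. There are $O(\log^2d)$ rounds, which use $\tilde O(H^3)$ products in all.

Next let $p(z)=(-1)^T\mathsf T_{2T+1}(\sqrt z)/((2T+1)\sqrt z)$, where $\mathsf T_j$ is the Chebyshev polynomial. Then $p$ has degree $T$, $p(0)=1$, and $zp(z)^2\le(2T+1)^{-2}$ on $[0,1]$. The matrix $Z=E-p(\Omega^{-1}C)E$ can be computed from $CE$ with $O(TN)$ products, and it has property 1 of Definition 2. For $E\in K$,
$$\|E-Z\|_Y^2\le\|E-Z\|_C^2\le\frac{\|E\|_\Omega^2}{(2T+1)^2}\le\frac{\|\omega\|_1}{(2T+1)^2}.$$
A choice $T=O(\kappa\log d/\sqrt\theta)$ gives a $\theta$-contraction of cost $\tilde O(\kappa H+H^3)$. $\square$

After forming $A^Tb$, this method only multiplies by $C$. It therefore also applies to positive definite systems for which no factorization is available. The rounding argument of Corollary 5, applied to $R$ alone, gives the following.

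**Corollary 7.** *If $A$ has a $(k,\kappa,\Delta)$ pair with $L=I$, the conclusion of Corollary 5 holds for every $b$, using $(\kappa k+k^3)\operatorname{polylog}(n\kappa\Delta/(\varepsilon\delta))$ products.*

## 5. A Lower Bound

**Theorem 8.** *There are absolute constants $c,C_2>0$ with the following property. Let $C_2\log d\le k\le d$, $\kappa=C_2d/k$ and $\Delta=C_2d$. Suppose that a randomized method returns $x$ with $\|x-x_\star\|\le c\rho$ with probability at least $2/3$, whenever $A\in\mathbb R^{d\times d}$ has a $(k,\kappa,\Delta)$ pair with $L=I$ and $\|x_\star\|\le\rho$. Then it uses $\Omega(d)=\Omega(\kappa k)$ products in the worst case.*

*Proof.* Let $A$ have independent standard Gaussian entries, and let $b$ be the first coordinate vector. Taking $C_2$ large forces $d$ to be large. The norm $\|x_\star\|$ is the reciprocal of the distance from the first row to the span of the others. It is thus distributed as $1/|z|$ with $z$ standard normal.

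*The instance is hard.* We claim that a deterministic method with at most $t=\lfloor d/4\rfloor$ products has error greater than $3$ with probability at least $c_0=1/3200$. Suppose not. Since $\|x_\star\|\le10$ with probability above $0.9$, the output satisfies $\|x\|\le13$ with probability at least $1/2$.

Choose a $t$-dimensional subspace $V$ containing the vectors that were multiplied by $A$ and the answers to the products with $A^T$. Reveal $A$ on $V$ as well. Conditionally on all this information, $A$ restricted to $V^\perp$ is a standard Gaussian matrix followed by the projection away from the vectors that were multiplied by $A^T$. Also
$$\sigma_{\min}(A)\le\min_{v\in V^\perp,\ \|v\|=1}\operatorname{dist}(Av,AV).$$
The right side is distributed as $\sigma_{\min}(QA')$, where $Q$ is fixed with $\|Q\|\le1$ and $A'$ is standard Gaussian of order $d-t$. This is at most $\sigma_{\min}(A')$.

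Edelman [Ede88] proved that $\Pr(\sqrt d\,\sigma_{\min}(A)\le\eta)\to1-e^{-\eta-\eta^2/2}$. Take $\eta=1/400$. The event $\sigma_{\min}(A)\le\eta/\sqrt d$ then has conditional probability at least $\eta/2$ and unconditional probability at most $2\eta$.

The last left singular vector $u$ is uniform up to sign and independent of $\sigma_{\min}(A)$. It satisfies $|u^Tb|\ge1/(20\sqrt d)$ with probability at least $19/20$. Hence, with probability at least $\eta/4-\eta/10>c_0$, we have both $\|x\|\le13$ and $\|x_\star\|\ge1/(20\eta)=20$. This proves the claim.

*The instance has a sparse preconditioner.* Put $\ell=\lfloor k/400\rfloor$. Partition the coordinates into $p\ge2$ blocks $S_a$ with sizes between $k/4$ and $k/2$. Let $W_i$ be the span of the last $i$ right singular vectors.

We use two estimates for an $s\times r$ Gaussian matrix with $s\ge r$. Its singular values lie within $\sqrt r+u$ of $\sqrt s$, except with probability $2e^{-u^2/2}$ [DS01]. Its least singular value exceeds $u(\sqrt s-\sqrt{r-1})$, except with probability $(O(u))^{s-r+1}+e^{-\Omega(s)}$ [RV09].

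Apply these to $A$, to its first $d-\ell$ columns, and to the blocks of a Gaussian basis of the uniformly distributed subspace $W_\ell$. With probability at least $1-c_0/2$:

* $\|A\|=O(\sqrt d)$, $\sigma_{d-\ell}(A)=\Omega(k/\sqrt d)$ and $\sigma_{\min}(A)=\Omega(1/\sqrt d)$;
* $\|x_\star\|\le\rho$ for an absolute constant $\rho$;
* for every vector in $W_\ell$, its norms on any two blocks differ by a factor of at most $3$.

Fix $W=W_i$ with $i\le\ell$. Let $e_{ab}(x)$ be the distance from $x$ to $W$ when only the coordinates in $S_a\cup S_b$ are counted. Then $e_{ab}^2$ is a positive semidefinite form in at most $k$ coordinates. We claim that
$$\tfrac1{34}\operatorname{dist}(x,W)^2\le\frac1p\sum_{a<b}e_{ab}(x)^2\le\operatorname{dist}(x,W)^2. \tag{7}$$
The upper bound follows by using the best global fit on every pair. For the lower bound, let $w_a,w_{ab}\in W$ be the best fits on $S_a$ and on $S_a\cup S_b$. By Pythagoras, $w_a-w_{ab}$ has norm at most $e_{ab}$ on $S_a$, and hence at most $3e_{ab}$ on $S_b$. So $x-w_a$ has norm at most $4e_{ab}$ on $S_b$ and at most $e_{ab}$ on $S_a$. Thus $\|x-w_a\|^2\le17\sum_{b\ne a}e_{ab}^2$. Averaging over $a$ proves (7).

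Let $Y_0$ be $A^TA$ with its eigenvalues capped at $\sigma_{d-\ell}(A)^2$. Then $Y_0\preceq A^TA\preceq O(d/k)^2Y_0$. The form $x^TY_0x$ is a nonnegative combination of the forms $\operatorname{dist}(x,W_i)^2$ for $0\le i\le\ell$. By (7), there is an $R$ with $k$-sparse rows such that $Y_0/34\preceq R^TR\preceq Y_0$. So $(I,R)$ is a $(k,\kappa,\Delta)$ pair.

*Conclusion.* Take $c=1/\rho$. Run the assumed method a constant number of times, and select an output within distance $2$ of more than half of the outputs. On every instance with the listed properties, this gives error at most $3$ with probability at least $1-c_0/4$. Some fixed choice of its randomness then fails on the Gaussian instance with probability less than $c_0$. By the first part, it uses more than $\lfloor d/4\rfloor$ products. $\square$

## 6. Summary of Approaches

The following bounds omit logarithmic factors, including those in the dynamic range.

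**Consistent systems.** Corollary 5 competes with the best row and column pavings together, using $\kappa k^5$ products. Neither paving has to be found.

**Inconsistent systems with a good column structure.** Corollary 7 reaches the true least squares solution with $\kappa k+k^3$ products. By Theorem 8, this is optimal for the class of sparse preconditioners when $\kappa\ge k^2$ and $k\ge C_2\log d$.

**Inconsistent systems with only a good row structure.** No comparable bound is possible. Append the equations $d^{-2}x=0$ to the Gaussian system of Section 5. Selecting these rows gives a pair with $k=\kappa=1$ and polynomial $\Delta$. On the instances used there, the least squares solution differs from the original solution by $o(1)$, so $\Omega(d)$ products are still needed. The consistency assumption in Theorem 1 therefore cannot be dropped.

## 7. Related Work and Discussion

The analyses in [NT14, NZZ15] start from a given paving and rely on existence theorems for standardized matrices. Later block methods use random mixing to remove large outlying singular values from the rate [DNRY25]. These guarantees are stated in terms of the spectrum of $A$ or of a standardized version of it. They do not compare with the best preconditioner in a family.

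The closest work is by Jambulapati, Li, Musco, Shiragur, Sidford and Tian [JLM+23], who introduced matrix-dictionary recovery. Their parameter $\kappa^\star$ is our $\kappa^2$. In our notation, their bounds scale as $\kappa^3$ for row weights alone and as $\kappa^4$ for a general column dictionary. They leave open both the optimal dependence on $\kappa$ and the simultaneous treatment of rows and columns. Theorems 1 and 6 answer the versions of these questions in which one solves the system and counts products. Their results also return the weights and bound the running time, which ours do not.

Optimal two-sided diagonal scalings can be computed by semidefinite programming [QGH+22]. Approximation from a finite family in the Frobenius norm, using few products, is studied in [AAC+25].

Several ingredients have earlier sources. Random probes for estimating errors appear in statistical condition estimation [KL94]. The step in Algorithm 2 is a form of the primal–dual iteration of [CP11], and growing a metric according to the movement of the iterates follows [BL19, ENV21]. The filter follows ideas from robust statistics, where matrix potentials of this kind and inequality (8) are used [DHL19, JLT20]. The repeated treatment of a remainder in Lemma 9 is in the spirit of [She17]. The hardness argument in Section 5 adapts the hidden Wishart block of [BHSW20].

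Two questions remain open. The exponent of $\log M$ in Theorem 1 lies between one and five. It is also unclear which large dictionaries permit a running time comparable to the cost of the products.

## Appendix. Proof of Intermediate Results

Weights fitted to a few samples may fail on fresh ones, since omitting even a small part of the right weights can change an inverse matrix greatly. The next lemma avoids this by repeatedly fitting the part that is still missing.

**Lemma 9.** *Let $\Omega\succ0$ be known, and let $g$ be a centered Gaussian vector available through independent samples. Put $u_\nu=(\Omega+\Phi(\nu))^{-1}g$ and $f(\nu)=\mathbb E\,g^Tu_\nu$. Given $m>0$ with $m\ge f(0)$, one can compute $\nu\ge0$ from $\tilde O(H^3)$ samples so that the following holds with high probability. We have $\|\nu\|_1\le7m$, and there is $\nu^\sharp\ge0$ with*
$$\Phi(\nu^\sharp)\preceq\Phi(\nu),\qquad \mathbb E(\phi_j^Tu_{\nu^\sharp})^2\le2\quad\text{for all }j.$$

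*Proof.* The function $f$ is convex and nonincreasing, with $\partial_jf(\nu)=-\mathbb E(\phi_j^Tu_\nu)^2$. The same holds for its sample averages. Put
$$n_0=\lceil\log_2d\rceil,\quad h=\frac1{2n_0},\quad\gamma=\frac h{146},\quad\eta=\frac\gamma{\log(1+M)},\quad m_t=2^{-t}m,\quad p_t=1+2th.$$
All minimizations below are over nonnegative vectors. We construct $\nu_0=0,\nu_1,\dots,\nu_{n_0}$ so that every minimizer of $a\mapsto f(\nu_t+a)+p_t\|a\|_1$ has $\|a\|_1\le m_t$. This holds for $t=0$ because $f(0)\le m$.

Given $\nu_t$, write $F_p(a)=f(\nu_t+a)+p\|a\|_1$, and fix $p=p_t+h$. Define
$$\mathcal R(a)=\eta\sum_j\int_0^{a_j}\log(1+Mv/m_t)\,dv.$$
Then $\mathcal R\ge0$, and $\mathcal R(a)\le\gamma m_t$ whenever $\|a\|_1\le m_t$.

Let $a$ minimize $F_p+\mathcal R$. Comparison with a minimizer of $F_{p_t}$ gives $h\|a\|_1\le(h+\gamma)m_t$, so $\|a\|_1\le2m_t$. The same comparison without $\mathcal R$ shows that minimizers of $F_p$ have $\ell_1$ norm at most $m_t$. Consequently
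$$F_p(a)\le\min F_p+\gamma m_t.$$
Optimality also gives $|\partial_jf(\nu_t+a)|\le p+\eta\log(1+2M)\le3$.

Take $O(H/(\gamma\eta)^2)=\tilde O(H^3)$ fresh samples, and let $\hat a$ minimize the sample version of $F_p+\mathcal R$. The point $a$ does not depend on these samples. By (F1), the sample gradient at $a$ differs from the true gradient by at most $\gamma\eta$ in each coordinate.

Add the optimality conditions for $a$ and $\hat a$, and use convexity of the sample objective. With $\ell_j=\log\frac{\hat a_j+m_t/M}{a_j+m_t/M}$, this gives
$$\sum_j|\hat a_j-a_j|\,|\ell_j|\le\gamma\|\hat a-a\|_1.$$
Indices with $|\ell_j|>2\gamma$ thus carry at most half of $\|\hat a-a\|_1$. The others satisfy $|\hat a_j-a_j|\le3\gamma(a_j+m_t/M)$. Hence $\|\hat a-a\|_1\le18\gamma m_t$.

Set $\nu_{t+1}=\nu_t+\hat a$, and let $z$ minimize $f(\nu_{t+1}+z)+(p+h)\|z\|_1$, where $p+h=p_{t+1}\le2$. Comparison with $(a-\hat a)_+$ gives
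$$f(\nu_{t+1}+z)+(p+h)\|z\|_1\le f(\nu_t+a)+36\gamma m_t.$$
On the other hand, $F_p(\hat a+z)\ge F_p(a)-\gamma m_t$ gives
$$f(\nu_{t+1}+z)+p\|z\|_1\ge f(\nu_t+a)-37\gamma m_t.$$
Subtracting, $\|z\|_1\le73\gamma m_t/h=m_{t+1}$. This completes the induction.

For a final minimizer $z$, put $\nu^\sharp=\nu_{n_0}+z$. Optimality at the price $p_{n_0}=2$ gives the variance bounds. Since $\|z\|_1\le m/d$, (F3) gives $\Phi(z)\preceq m\Phi(\pi)$. Return $\nu=\nu_{n_0}+m\pi$, which satisfies $\|\nu\|_1\le\sum_t3m_t+m\le7m$. $\square$

*Proof of Lemma 3.* Let $P_0=\operatorname{tr}S^{2q}$, so that $P\le\lambda P_0$. We use two trace inequalities:
$$\operatorname{tr}(S')^{2q+1}\le\operatorname{tr}(S^{2q}S')\qquad\text{if }0\preceq S'\preceq S, \tag{8}$$
$$\operatorname{tr}(\Pi S^{2q+1})\ge\tfrac\lambda2\big(\operatorname{tr}(\Pi S^{2q})-P_0/1000\big)\qquad\text{if }0\preceq\Pi\preceq I. \tag{9}$$
For (8), apply $v^TS^{2q}v\ge(v^TSv)^{2q}$ to the unit eigenvectors of $S'$. For (9), apply $s^{2q+1}\ge\frac\lambda2(s^{2q}-(\lambda/2)^{2q})$ to the eigenvalues of $S$, and use $d4^{-q}\le1/1000$.

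*Construction.* Let $B=\Omega^{-1/2}S^q$, so that $\|B\|_\Omega^2=P_0$ and $\|B\|_C^2=P$. Distances are measured in $\|\cdot\|_\Omega$. For $V\ne0$, the ratio $\operatorname{dist}(tV,K)/\|tV\|_\Omega$ is continuous and nondecreasing in $t>0$, with limits $0$ and $1$.

For the analysis, choose $t_0>0$ with
$$\operatorname{dist}(t_0B,\sqrt2K)^2=t_0^2P_0/640,$$
and let $B_0$ be the nearest point. Now draw $G$. By (F1), multiplication by $G$ preserves within a factor of two the squared norms of all $a_i^TB$ and $\phi_j^TB_0$. It does the same for $\|B\|_\Omega^2$ and $\|t_0B-B_0\|_\Omega^2$.

Compute $BG$, and let $t$ be the largest number with
$$\operatorname{dist}(tBG,2K)^2\le\|tBG\|_\Omega^2/160.$$
The point $B_0G\in2K$ shows that $t\ge t_0$. Put $m=\|tBG\|_\Omega^2$, which lies between $t^2P_0/2$ and $2t^2P_0$. Let $U$ be the point of $2K$ nearest to $tBG$.

Obtain $\nu$ from Lemma 9 with $g=t\Omega B\xi$, where $\xi$ is standard Gaussian, and with the bound $f(0)=t^2P_0\le2m$. Each sample costs $q$ products with $C$.

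*Part 1.* Lemma 9 gives $\|\nu\|_1\le14m$. Since $0\in K$, we have $\|U\|_\Omega^2\le m$, and hence $\|U\|_C^2\le\lambda m$. Put $\zeta^2=\lambda m/160$, so that $\|tBG-U\|_C\le\zeta$. By (9) with $\Pi=I$,
$$\|tBG\|_C^2\ge t^2P/2\ge\lambda m/10=16\zeta^2.$$
Thus $\|U\|_C^2\ge9\zeta^2\ge\lambda m/20$.

*Part 2.* Let $\Pi=I-\Omega^{1/2}(\Omega+\Phi(\nu))^{-1}\Omega^{1/2}$, and define $\Pi^\sharp$ in the same way from $\nu^\sharp$. Then $0\preceq\Pi^\sharp\preceq\Pi\preceq I$.

By Lemma 9, the matrix $t(\Omega+\Phi(\nu^\sharp))^{-1}\Omega B$ lies in $\sqrt2K$. Its distance from $tB$ is $t\|\Pi^\sharp S^q\|_F$. Since $t\ge t_0$,
$$P_0/640\le\|\Pi^\sharp S^q\|_F^2\le\operatorname{tr}(\Pi S^{2q}).$$
The new $S$ has the same eigenvalues as $S'=S^{1/2}(I-\Pi)S^{1/2}$. By (8) and (9), the potential falls by at least
$$\operatorname{tr}(\Pi S^{2q+1})\ge\tfrac12\big(\tfrac1{640}-\tfrac1{1000}\big)\lambda P_0\ge P/4000.$$

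*Part 3.* Let $C_I=\sum_{i\in I}\mu_ia_ia_i^T$. The assumption on $I$ gives $\|tBG\|_{C_I}\ge(3/\sqrt2-1)\zeta\ge\zeta$. Hence
$$\|B\|_{C_I}^2\ge\fr\zeta^2/(2t^2)\ge\lambda P_0/640\ge P/640.$$
By (8), replacing $C$ by $C-C_I/2$ lowers the potential by at least $\frac12\|B\|_{C_I}^2\ge P/1280$. $\square$
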